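# The Worst-Case Distance between Weighted and Layered Least Squares Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weighted least squares (WLS) problem $\min_x\sum_{k=1}^p\|D_k(A_kx-b_k)\|^2$, where $A=[A_1;\ldots;A_p]$ has full column rank and the positive diagonal weights of consecutive blocks are separated by a gap $g\ge1$. As the gap grows, the solution approaches the layered least squares (LLS) solution. In a 2008 report, Kitahara and Tsuchiya bounded the distance between the two solutions by $O(\chi_A\bar\chi_A^{2p+2}g^{-2}\|b\|)$ in the variable space and by $O(\bar\chi_A^{2p+3}g^{-2}\|b\|)$ in the residual space, where $\chi_A$ and $\bar\chi_A$ are the Dikin–Stewart–Todd condition numbers. Let $\nu_A=(\bar\chi_A^2-1)^{1/2}$. We prove that, for $g\ge\nu_A$ and any number of layers, the two distances are at most
$$\frac{\chi_A\bar\chi_A\nu_A}{g^2+\nu_A^2}\|b\|\qquad\text{and}\qquad\frac{\bar\chi_A^2\nu_A}{g^2+\nu_A^2}\|b\|.$$
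For every $A$, a suitable choice of layers, weights and $b$ attains the second bound. It also attains the first if $A$ has orthonormal columns. For $1\le g<\nu_A$, both bounds hold with an additional factor 3. The proof rests on showing that $\bar\chi_A$ does not change when the matrices in its definition are replaced by their entrywise absolute values.

## 1 Introduction

Consider the weighted least squares (WLS) problem
$$\min_{x\in\mathbb R^n}\ \sum_{k=1}^p\|D_k(A_kx-b_k)\|^2,\tag{1}$$
where $p\ge2$, $A_k\in\mathbb R^{m_k\times n}$, $b_k\in\mathbb R^{m_k}$, and each $D_k$ is a positive definite diagonal matrix. We stack the blocks as $A=[A_1;\ldots;A_p]\in\mathbb R^{m\times n}$ and $b=[b_1;\ldots;b_p]$, and call the $k$-th block of rows the $k$-th *layer*. All norms are Euclidean or spectral.

We assume that $A$ has full column rank, that it has no zero row, and that $m>n$. The last two assumptions cost nothing: zero rows can be deleted, and for $m=n$ both methods below return $A^{-1}b$. The unique solution of (1) is denoted by $x_W$. The *gap* of the weights is
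$$g=\min_{1\le k<p}\frac{\min(D_k)}{\max(D_{k+1})},$$
where $\min(\cdot)$ and $\max(\cdot)$ refer to the diagonal entries. Throughout the paper, $g\ge1$.

The layered least squares (LLS) method treats the layers in strict order of priority.

**The LLS method.** Put $X_0=\mathbb R^n$. For $k=1,\ldots,p$, let $X_k$ be the set of minimizers of $\|D_k(A_kx-b_k)\|$ over $X_{k-1}$. The set $X_p$ consists of a single point, the LLS solution $x_L$.

Vavasis and Ye [12] introduced this method for their interior-point algorithm. They showed that $x_W\to x_L$ when the gap tends to infinity and the proportions within each layer are fixed. Anyone who uses one solution in place of the other needs to know how far apart they are for a finite gap.

Van Loan [11] analyzed this question for the classical method of weighting, which has two layers, by means of the generalized singular value decomposition. Wei [13] compared stiffly weighted pseudoinverses with multi-level constrained ones. Estimates in weighted norms, of first order in $g^{-1}$, are used in the analysis of interior-point methods by Monteiro and Tsuchiya [8] and by Dadush, Huiberts, Natura and Végh [2].

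The work closest to ours is that of Kitahara and Tsuchiya [6]. Their Theorem 4.1 gives
$$\|x_W-x_L\|=O(\chi_A\bar\chi_A^{2p+2}g^{-2}\|b\|),\qquad \|A(x_W-x_L)\|=O(\bar\chi_A^{2p+3}g^{-2}\|b\|),\tag{2}$$
where $\chi_A$ and $\bar\chi_A$ are the condition numbers recalled in Section 3. The weights enter these bounds only through $g$. The proof removes one layer at a time and loses a factor $1+\bar\chi_A^2$ at each step. We were unable to consult the journal version [7], whose bounds may be sharper than (2). However, the bounds in item 1 below are attained for every $p$, so in their range no bound in terms of $\chi_A,\bar\chi_A,p,g$ and $\|b\|$ can be smaller.

Put $\nu_A=(\bar\chi_A^2-1)^{1/2}$. Our results are the following.

1. If $g\ge\nu_A$, then, whatever the number of layers,
$$\|x_W-x_L\|\le\frac{\chi_A\bar\chi_A\nu_A}{g^2+\nu_A^2}\|b\|,\qquad \|A(x_W-x_L)\|\le\frac{\bar\chi_A^2\nu_A}{g^2+\nu_A^2}\|b\|.\tag{3}$$
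For every matrix $A$, the second bound is attained by a suitable choice of layers, weights and $b$. The first is attained as well when the columns of $A$ are orthonormal.

2. For every $g\ge1$, the two distances are at most $\chi_A\bar\chi_A\nu_Ag^{-2}\|b\|$ and $\bar\chi_A^2\nu_Ag^{-2}\|b\|$. This removes a factor $\bar\chi_A^{2p}$ from (2). For $1\le g<\nu_A$, the bounds (3) hold with an additional factor 3. The first bound in (3) can fail when $g^2=\nu_A^2-1$, so the hypothesis $g\ge\nu_A$ is close to necessary for it.

3. For every nonsingular $n\times n$ submatrix $A_B$ of $A$, the entrywise absolute value of $AA_B^{-1}$ has norm at most $\bar\chi_A$. We have not found this fact in the literature. It allows us to treat all layers at once without losing a constant.

Section 2 describes the operators of WLS and LLS and the block lower-triangular structure of the latter. Section 3 deals with the condition numbers and proves item 3. In Section 4 we compute the extremal two-layer examples and then prove the main theorem.

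## 2 Basic solutions and the layered least squares projection

We write $W_k=D_k^2$ and $W=\operatorname{diag}(W_1,\ldots,W_p)=\operatorname{diag}(w_1,\ldots,w_m)$. Let $\ell(i)$ be the layer that contains row $i$. Since $g\ge1$,
$$w_j/w_i\le g^{-2}\quad\text{whenever }\ell(j)>\ell(i).\tag{4}$$

### 2.1 Basic solutions

A *basis* is a set $B$ of $n$ row indices for which the submatrix $A_B$ is nonsingular. Let $\bar B$ be its complement. The *tableau* of $B$ is $N_B=A_{\bar B}A_B^{-1}$, with rows indexed by $\bar B$ and columns indexed by $B$.

Define $S_B\in\mathbb R^{n\times m}$ by $S_Bb=A_B^{-1}b_B$, and put $P_B=AS_B$. If the indices in $B$ are listed first, then
$$P_B=\begin{bmatrix}I&O\\N_B&O\end{bmatrix}.\tag{5}$$
Let $\mathcal S$ be the convex hull of the matrices $S_B$. Every $S\in\mathcal S$ satisfies $SA=I$, so $AS$ is a projection onto $\operatorname{Im}A$.

We have $x_W=S_Wb$, where $S_W=(A^TWA)^{-1}A^TW$. We use the following classical formula (Dikin [3], Ben-Tal and Teboulle [1]; see also Forsgren [5]).

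**Proposition 2.1** *For every positive definite diagonal matrix $W$,*
$$S_W=\sum_B\lambda_BS_B,\qquad \lambda_B=\frac{\det(A_B)^2\prod_{i\in B}w_i}{\sum_{B'}\det(A_{B'})^2\prod_{i\in B'}w_i},$$
*where the sums run over all bases. In particular, $S_W\in\mathcal S$.*

### 2.2 The block lower-triangular projection

Let $Z_0=\mathbb R^n$ and $Z_k=\{h:A_1h=\cdots=A_kh=0\}$. By induction, $X_k$ is a translate of $Z_k$. The optimality conditions of the successive minimizations therefore show that $x=x_L$ if and only if
$$(A_kh)^TW_k(A_kx-b_k)=0\qquad(h\in Z_{k-1},\ k=1,\ldots,p).\tag{6}$$

Block lower-triangular forms were used in this setting in [10] and [6], where they are obtained by a change of variables. We work with the triangular structure of the projection itself. The proof below includes the limit theorem of Vavasis and Ye [12].

**Proposition 2.2** *There is a matrix $S_L\in\mathcal S$ such that $x_L=S_Lb$ for all $b$. The projection $P_L=AS_L$ has the form $P_L=\hat P+R$, where $\hat P$ is block diagonal and $R$ is strictly block lower-triangular with respect to the layers. Moreover,*

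*(a) $\hat P^2=\hat P$ and $W\hat P=\hat P^TW$;*

*(b) $S_L\hat P=S_L$, $R\hat P=R$ and $\hat PR=O$.*

*Proof.* For $s>0$, let $S(s)$ be the WLS operator for the weights $s^{\ell(i)}w_i$. Its coefficients in Proposition 2.1 are bounded rational functions of $s$. Hence $S(s)$ converges to some $S_L\in\mathcal S$ as $s\downarrow0$.

For $h\in Z_{k-1}$, the normal equations give
$$\sum_{k'\ge k}s^{k'}(A_{k'}h)^TW_{k'}(A_{k'}S(s)b-b_{k'})=0.$$
Dividing by $s^k$ and letting $s\downarrow0$, we see that $S_Lb$ satisfies (6). Thus $x_L=S_Lb$.

The formula for the WLS operator shows that $P(s)=AS(s)$ satisfies
$$s^{\ell(i)}w_iP(s)_{ij}=s^{\ell(j)}w_jP(s)_{ji}.$$
In the limit, $(P_L)_{ij}=0$ if $\ell(i)<\ell(j)$, and $w_i(P_L)_{ij}=w_j(P_L)_{ji}$ if $\ell(i)=\ell(j)$. This gives the triangular form and $W\hat P=\hat P^TW$. The diagonal blocks $\hat P_1,\ldots,\hat P_p$ of the block triangular projection $P_L$ are themselves projections, so (a) holds.

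For (b), suppose that $\hat Pb=0$, and let $h\in Z_{k-1}$. The first $k-1$ blocks of $Ah$ vanish, so the $k$-th block of the identity $Ah=P_LAh$ reads $A_kh=\hat P_kA_kh$. By (a),
$$(A_kh)^TW_kb_k=(A_kh)^TW_k\hat P_kb_k=0.$$
Hence $x=0$ satisfies (6), which means that $S_Lb=0$. We have shown that $\ker\hat P\subseteq\ker S_L=\ker P_L$.

The projections $\hat P$ and $P_L$ have the same trace, and hence the same rank. Their kernels are therefore equal. It follows that $S_L(I-\hat P)=O$ and $\hat P(I-P_L)=O$. Since $R=P_L-\hat P$, these two identities give (b). □

## 3 Condition numbers and absolute values

**Definition 3.1** *With the maxima taken over all bases, let*
$$\chi_A=\max_B\|A_B^{-1}\|,\qquad \bar\chi_A=\max_B\|AA_B^{-1}\|,\qquad \nu_A=\max_B\|N_B\|.$$

The first two numbers equal the suprema of $\|S_W\|$ and $\|AS_W\|$ over all positive diagonal weights [5, 9]. See [4] for a survey of $\bar\chi_A$ and related measures. All three numbers are invariant under row permutations. From now on we omit the subscript $A$ when there is no ambiguity.

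For a matrix $N$ with $N_{ji}\ne0$, put
$$N^{(j,i)}=N-\frac{Ne_ie_j^TN}{N_{ji}}.$$
This is the Schur complement of the entry $N_{ji}$, bordered by a zero row and a zero column. The next proposition collects standard facts.

**Proposition 3.1** *The following statements hold.*

*(a) $\bar\chi^2=1+\nu^2$ and $\nu\ge1$.*

*(b) If $S\in\mathcal S$, then $\|S\|\le\chi$, $\|AS\|\le\bar\chi$ and $\|I-AS\|\le\bar\chi$.*

*(c) If $N=N_B$ is a tableau and $N_{ji}\ne0$, then $\|N^{(j,i)}\|\le\nu$.*

*Proof.* By (5), $\|P_B\|^2=\|I-P_B\|^2=1+\|N_B\|^2$. This gives the identity in (a), and (b) follows by convexity.

If $N_{ji}\neq0$, then $B'=(B\setminus\{i\})\cup\{j\}$ is a basis. By the pivoting formula, $N_{B'}$ contains the Schur complement of $N_{ji}$ as a submatrix, which proves (c). It also contains the entry $1/N_{ji}$. Since $m>n$ and $A$ has no zero row, a nonzero entry $N_{ji}$ exists. Hence $\nu\ge\max\{|N_{ji}|,1/|N_{ji}|\}\ge1$. □

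Let $|N|$ denote the entrywise absolute value of $N$. We shall use the fact that $|X|\le Y$ entrywise implies $\|X\|\le\|Y\|$. In general, $\|\,|N|\,\|$ can be much larger than $\|N\|$. The following lemma shows that such cancellation is always detected by a single pivot.

**Lemma 3.1** *Let $N$ be a real matrix. Suppose that $\|N\|\le t$ and that $\|N^{(j,i)}\|\le t$ whenever $N_{ji}\ne0$. Then $\|\,|N|\,\|\le t$.*

*Proof.* We may assume that $N\neq O$ and delete its zero rows and columns. After dividing $N$ by an arbitrary number larger than $t$, it suffices to prove that $\|\,|N|\,\|\le1$ when $N$ and all the $N^{(j,i)}$ have norm less than 1.

Put
$$F=N(I-N^TN)^{-1}=(I-NN^T)^{-1}N,\qquad H=\begin{bmatrix}I&N\\N^T&I\end{bmatrix}.$$
Then $H$ is positive definite, and
$$H^{-1}=\begin{bmatrix}(I-NN^T)^{-1}&-F\\-F^T&(I-N^TN)^{-1}\end{bmatrix}.$$
Define
$$\begin{aligned}
\alpha_j&=\sum_iN_{ji}F_{ji}=e_j^TN(I-N^TN)^{-1}N^Te_j>0,\\
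\beta_i&=\sum_jN_{ji}F_{ji}=e_i^TN^T(I-NN^T)^{-1}Ne_i>0.
\end{aligned}$$

Fix $(j,i)$ with $N_{ji}\ne0$, and let
$$a=H^{-1/2}[Ne_i;0],\qquad c=N_{ji}^{-1}H^{-1/2}[0;N^Te_j].$$
Since $\|N^{(j,i)}\|<1$, the matrix
$$I-ac^T-ca^T=H^{-1/2}\begin{bmatrix}I&N^{(j,i)}\\(N^{(j,i)})^T&I\end{bmatrix}H^{-1/2}$$
is positive definite. The largest eigenvalue of $ac^T+ca^T$ is $a^Tc+\|a\|\|c\|$. Hence
$$a^Tc+\|a\|\|c\|\le1.\tag{7}$$
From the formula for $H^{-1}$ and the identity $N^TFN^T=F^T-N^T$, we obtain
$$\|a\|^2=\beta_i,\qquad\|c\|^2=\frac{\alpha_j}{N_{ji}^2},\qquad a^Tc=1-\frac{F_{ji}}{N_{ji}}.$$
Substituting these values in (7) and multiplying by $N_{ji}^2$ gives
$$|N_{ji}|\sqrt{\alpha_j\beta_i}\le N_{ji}F_{ji}.\tag{8}$$
This inequality also holds when $N_{ji}=0$. Summing it over $i$, and separately over $j$, yields
$$\sum_i|N_{ji}|\sqrt{\beta_i}\le\sqrt{\alpha_j},\qquad\sum_j|N_{ji}|\sqrt{\alpha_j}\le\sqrt{\beta_i}.$$

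We conclude with Schur's test. For unit vectors $\xi$ and $\zeta$,
$$\sum_{j,i}|N_{ji}||\xi_j||\zeta_i|\le\frac12\sum_{j,i}|N_{ji}|\left(\xi_j^2\sqrt{\beta_i/\alpha_j}+\zeta_i^2\sqrt{\alpha_j/\beta_i}\right)\le1.$$
Thus $\|\,|N|\,\|\le1$. □

**Theorem 3.1** *Every basis $B$ satisfies $\|\,|N_B|\,\|\le\nu$. Consequently, if $S\in\mathcal S$ and $P=AS$, then*
$$\|\,|P|\,\|\le\bar\chi,\qquad\|\,|P-P^T|\,\|\le\nu.$$

*Proof.* The first assertion follows from Lemma 3.1 and Proposition 3.1(c). By (5),
$$|P_B|=\begin{bmatrix}I&O\\|N_B|&O\end{bmatrix},\qquad|P_B-P_B^T|=\begin{bmatrix}O&|N_B|^T\\|N_B|&O\end{bmatrix}.$$
These matrices have norms at most $(1+\nu^2)^{1/2}=\bar\chi$ and $\nu$, respectively. The general case follows because $X\mapsto\|\,|X|\,\|$ is convex. □

## 4 Analysis of the distance between the two solutions

We first compute two-layer examples, which give the lower bounds. We then prove upper bounds for an arbitrary number of layers.

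### 4.1 Two layers

The first example is available for every matrix. The computation is a singular value argument of the kind used in [11].

**Proposition 4.1** *For every $A$ and every $g\ge1$, there are a partition of the rows into two layers, weights with gap $g$, and a vector $b\ne0$ such that*
$$\|A(x_W-x_L)\|=\frac{\bar\chi^2\nu}{g^2+\nu^2}\|b\|.$$
*If $A^TA=I$, the same data give $\|x_W-x_L\|=\chi\bar\chi\nu(g^2+\nu^2)^{-1}\|b\|$.*

*Proof.* Choose a basis $B$ whose tableau $N$ has norm $\nu$. Let $v_1,v_2$ be unit vectors with $Nv_1=\nu v_2$ and $N^Tv_2=\nu v_1$. Take $B$ as the first layer and $\bar B$ as the second, and set
$$D_1=gI,\qquad D_2=I,\qquad b=[-\nu v_1;v_2].$$
Then $\|b\|=\bar\chi$ and $A_Bx_L=-\nu v_1$. The normal equations of WLS are
$$(g^2I+N^TN)A_Bx_W=\nu(1-g^2)v_1.$$
Therefore
$$A_B(x_W-x_L)=\left(\frac{\nu(1-g^2)}{g^2+\nu^2}+\nu\right)v_1=\frac{\bar\chi^2\nu}{g^2+\nu^2}v_1.$$
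The first claim follows from $\|AA_B^{-1}v_1\|=\bar\chi=\|b\|$. If $A^TA=I$, then $A$ preserves norms and $\chi=\bar\chi$, which gives the second claim. □

The second example shows that the variable space behaves differently when $g<\nu$.

**Proposition 4.2** *Let $g$ and $\nu$ be positive numbers with $(1+\nu^2)/2\le g^2\le\nu^2-1$. There is a family of two-layer problems with gap $g$ and $\nu_A=\nu$ along which*
$$\frac{\|x_W-x_L\|}{\chi_A\bar\chi_A\|b\|}\longrightarrow\frac1{2g}.$$

*Proof.* Put $\beta=(\nu^2-g^2)^{1/2}$. The hypothesis gives $\beta\ge1$ and $1+\beta^2\le g^2$. For $L\ge g$, let
$$A=\begin{bmatrix}1&0\\0&L\\g&L\beta\end{bmatrix},\qquad b=\begin{bmatrix}-g\\-\beta\\1\end{bmatrix},\qquad D_1=\operatorname{diag}(g,L),\qquad D_2=1,$$
where the first two rows form the first layer. The gap is $g$.

The tableaux of the bases $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ are $(g,\beta)$, $(-g,1)/\beta$ and $(-\beta,1)/g$. The first has norm $\nu$, and the others have norm at most $\nu$. Thus $\nu_A=\nu$ and $\|b\|=\bar\chi_A$.

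The first rows of the three matrices $A_B^{-1}$ are $(1,0)$, $(1,0)$ and $(-\beta,1)/g$, and their second rows tend to zero as $L\to\infty$. Hence $\chi_A\to1$.

The LLS solution satisfies the first two equations exactly. Write $x_W-x_L=(\delta_1,\delta_2/L)^T$. Then $(\delta_1,\delta_2)$ minimizes
$$g^2\delta_1^2+L^2\delta_2^2+(g\delta_1+\beta\delta_2-\bar\chi_A^2)^2.$$
This gives
$$\delta_1=\frac{\bar\chi_A^2}{g(2+\beta^2/L^2)},\qquad\delta_2=\frac{g\beta}{L^2}\,\delta_1.$$
Letting $L\to\infty$ proves the claim. □

### 4.2 An arbitrary number of layers

Let $S_L,P_L,\hat P$ and $R$ be as in Proposition 2.2, and define
$$r=b-Ax_W,\qquad z=-\hat Pr,\qquad u=r+z,\qquad K=W^{-1}R^TW.$$
The first lemma reduces the problem to estimating $\|z\|$.

**Lemma 4.1** *The following relations hold:*

*(1) $x_W-x_L=S_Lz$;*

*(2) $z=Kr=Ku$;*

*(3) $P_Lu=0$ and $(I-P_L)b=u+Rz$.*

*Proof.* Since $S_LA=I$ and $S_L\hat P=S_L$, we have $x_W-x_L=-S_Lr=S_Lz$. This is (1).

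The normal equations $A^TWr=0$ imply $P_L^TWr=0$. By Proposition 2.2(a), this reads $W\hat Pr+R^TWr=0$, so $z=Kr$. Moreover,
$$K\hat P=W^{-1}R^T\hat P^TW=W^{-1}(\hat PR)^TW=O.$$
As $u=(I-\hat P)r$, we get $Ku=Kr$, which proves (2).

Finally, $P_Lu=P_L(I-\hat P)r=0$. Using $(I-P_L)A=O$ and $R=R\hat P$, we obtain
$$(I-P_L)b=(I-P_L)r=r-\hat Pr-R\hat Pr=u+Rz.$$
This is (3). □

Put $M=P_L-P_L^T$. Theorem 3.1 and the triangular form of $P_L$ give
$$\|\,|M|\,\|\le\nu,\qquad R_{ji}=\begin{cases}M_{ji}&\text{if }\ell(j)>\ell(i),\\0&\text{otherwise.}\end{cases}\tag{9}$$

**Lemma 4.2** *We have $\|z\|\le\nu g^{-2}\|u\|$ and $\|z\|\le\bar\chi\nu g^{-2}\|b\|$.*

*Proof.* The entries of $K$ are $K_{ij}=(w_j/w_i)R_{ji}$. By (4) and (9), $|K|\le g^{-2}|M|^T$ entrywise, so $\|K\|\le\nu g^{-2}$. Now apply Lemma 4.1(2), together with $\|r\|=\|(I-AS_W)b\|\le\bar\chi\|b\|$. □

This already gives bounds that are independent of $p$. To obtain the exact denominator $g^2+\nu^2$, we estimate $u^T(I-P_L)b$ from both sides. In the next lemma, $\omega$ measures the cancellation in the product $M^Tu$. Cancellation weakens the lower estimate, but it also strengthens the upper one.

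**Lemma 4.3** *There is a number $\omega\ge0$ such that*
$$u^TRz\ge g^2\|z\|^2-g^{-2}\omega,\tag{10}$$
$$\|(I-P_L)^Tu\|^2\le\bar\chi^2\|u\|^2-4\omega.\tag{11}$$

*Proof.* Define nonnegative vectors $\pi,\mu\in\mathbb R^m$ by
$$\pi_i=\sum_j\max\{M_{ji}u_j,0\},\qquad\mu_i=\sum_j\max\{-M_{ji}u_j,0\},$$
and let $\omega=\pi^T\mu$. Then $\pi-\mu=M^Tu$ and $\pi+\mu=|M|^T|u|$.

For $\ell(j)>\ell(i)$, put $\theta_{ji}=g^2w_j/w_i$. By (4), $0<\theta_{ji}\le1$. From $z=Ku$ and (9),
$$\begin{aligned}
g^2z_i&=\sum_{j:\,\ell(j)>\ell(i)}\theta_{ji}M_{ji}u_j,\\
(R^Tu)_i-g^2z_i&=\sum_{j:\,\ell(j)>\ell(i)}(1-\theta_{ji})M_{ji}u_j.
\end{aligned}$$
Both numbers lie in $[-\mu_i,\pi_i]$, so their product is at least $-\pi_i\mu_i$. Summing over $i$ gives
$$g^2u^TRz-g^4\|z\|^2\ge-\omega,$$
which is (10).

Since $P_Lu=0$, the vector $P_L^Tu$ is orthogonal to $u$ and equals $M^Tu$. Hence
$$\|(I-P_L)^Tu\|^2=\|u\|^2+\|\pi-\mu\|^2=\|u\|^2+\|\pi+\mu\|^2-4\omega.$$
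By (9), $\|\pi+\mu\|\le\nu\|u\|$. Together with $1+\nu^2=\bar\chi^2$, this proves (11). □

**Lemma 4.4** *If $2g^2\ge\bar\chi^2$, then*
$$\|u\|^2+g^2\|z\|^2\le\bar\chi\|u\|\|b\|.\tag{12}$$

*Proof.* If $u=0$, then $z=Ku=0$ and there is nothing to prove. Otherwise put $\eta=2\omega/(\bar\chi^2\|u\|^2)$. By (11), $0\le\eta\le1/2$. The hypothesis gives $g^{-2}\omega\le\eta\|u\|^2$.

From Lemma 4.1(3) and (10),
$$u^T(I-P_L)b=\|u\|^2+u^TRz\ge(1-\eta)\|u\|^2+g^2\|z\|^2\ge(1-\eta)\left(\|u\|^2+g^2\|z\|^2\right).$$
From the Cauchy–Schwarz inequality and (11),
$$u^T(I-P_L)b\le\sqrt{1-2\eta}\,\bar\chi\|u\|\|b\|\le(1-\eta)\bar\chi\|u\|\|b\|.$$
Combining these estimates and dividing by $1-\eta$ gives (12). □

We now state the main theorem. Note that $1\le\bar\chi/\sqrt2\le\nu$ by Proposition 3.1(a).

**Theorem 4.1** *Consider problem (1) under the assumptions of Section 1, with any number of layers and with gap $g\ge1$. Define*
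$$\varphi(g)=\begin{cases}\dfrac{\nu}{g^2+\nu^2}&\text{if }g\ge\nu,\\[2mm]\dfrac1{2g}&\text{if }\bar\chi/\sqrt2\le g<\nu,\\[2mm]\min\left\{\dfrac{\nu}{g^2},\dfrac2{\bar\chi}\right\}&\text{if }1\le g<\bar\chi/\sqrt2.\end{cases}$$

*(a) The two solutions satisfy*
$$\|x_W-x_L\|\le\chi\bar\chi\,\varphi(g)\|b\|,\tag{13}$$
$$\|(b-Ax_W)-(b-Ax_L)\|\le\bar\chi^2\varphi(g)\|b\|.\tag{14}$$
*Moreover, $\varphi(g)\le\nu/g^2$ and $\varphi(g)\le3\nu/(g^2+\nu^2)$ for all $g\ge1$.*

*(b) Fix $A$. Let $E_A(g)$ be the supremum of $\|A(x_W-x_L)\|/\|b\|$ over all ordered partitions of the rows into at least two layers, all weights with gap $g$, and all $b\ne0$. Then*
$$E_A(g)=\frac{\bar\chi^2\nu}{g^2+\nu^2}\qquad\text{for }g\ge\nu.$$
*For $1\le g<\nu$, $E_A(g)$ lies between this expression and three times it.*

*(c) Prescribe any $p\ge2$, $\chi>0$ and $\nu\ge1$. If $g\ge\nu$, there is a problem with these parameters and $b\neq0$ for which both (13) and (14) are equalities. If $\bar\chi^2/2\le g^2\le\nu^2-1$, the factor $1/(2g)$ in (13) cannot be decreased.*

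*Proof.* (a) By Lemma 4.1(1) and Proposition 3.1(b),
$$\|x_W-x_L\|\le\chi\|z\|,\qquad\|A(x_W-x_L)\|\le\bar\chi\|z\|.\tag{15}$$

Suppose first that $g\ge\bar\chi/\sqrt2$. We may assume that $z\ne0$, and hence that $u\ne0$. Put $\kappa=\|z\|/\|u\|$. Lemma 4.4 gives $\|u\|\le\bar\chi\|b\|/(1+g^2\kappa^2)$, so
$$\|z\|\le\frac{\kappa}{1+g^2\kappa^2}\,\bar\chi\|b\|.$$
The function $\kappa/(1+g^2\kappa^2)$ is increasing on $[0,1/g]$, and its maximum over $\kappa\geq0$ is $1/(2g)$. This settles the second range of $g$. If $g\ge\nu$, Lemma 4.2 gives $\kappa\le\nu/g^2\le1/g$. Therefore
$$\frac{\kappa}{1+g^2\kappa^2}\le\frac{\nu/g^2}{1+\nu^2/g^2}=\frac{\nu}{g^2+\nu^2},$$
which settles the first range.

In the third range, the term $\nu/g^2$ comes from (15) and Lemma 4.2. The term $2/\bar\chi$ comes from the inequalities $\|S_W-S_L\|\le2\chi$ and $\|A(S_W-S_L)\|\le2\bar\chi$, which follow from Proposition 3.1(b). This proves (13) and (14).

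The inequality $\varphi(g)\le\nu/g^2$ is immediate in each range. It remains to bound $\varphi(g)(g^2+\nu^2)/\nu$. In the first range it equals 1. In the second it equals $\frac12(g/\nu+\nu/g)$, which is at most $3/(2\sqrt2)$ because $1/\sqrt2\le g/\nu\le1$. In the third it is at most
$$\frac{2(g^2+\nu^2)}{\bar\chi\nu}\le\frac{\bar\chi}{\nu}+\frac{2\nu}{\bar\chi}\le3,$$
because $1\le\bar\chi/\nu\le\sqrt2$.

(b) Combine (a) with Proposition 4.1.

(c) For $p=2$, apply Proposition 4.1 to $A=(1+\nu^2)^{-1/2}[1;\nu]$, which has norm 1 and satisfies $\nu_A=\nu$. For the second assertion, use Proposition 4.2.

For $p>2$, replace $A$ by $\operatorname{diag}(A,I_{p-2})$ and $b$ by $[b;0]$. Make each new row a separate layer, with weights $D_k=g^{2-k}$ for $k=3,\ldots,p$. Since $\chi_A\ge1$ in both examples, this leaves $\chi_A$ unchanged. It also leaves $\nu_A$, the gap and the two distances unchanged.

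Finally, multiplying $A$ by $c>0$ divides both $\chi_A$ and $x_W-x_L$ by $c$, and does not affect $\nu_A$ or the residuals. Hence any value of $\chi$ can be prescribed. □

Since $1/(2g)>\nu/(g^2+\nu^2)$ for $g<\nu$, part (c) shows that the first bound in (3) fails for some problems with $g^2=\nu^2-1$ whenever $\nu^2\ge3$. We have not determined $E_A(g)$ exactly for $g<\nu$. That range does not matter if the residuals are to agree to within $\varepsilon\|b\|$ with $\varepsilon\le1$, as the following corollary shows.

**Corollary 4.1** *Fix $A$, and let $0<\varepsilon\le1$ and $g\ge1$. The inequality $\|A(x_W-x_L)\|\le\varepsilon\|b\|$ holds for all choices of layers, all weights with gap $g$ and all $b$ if and only if*
$$g^2\ge\frac{\bar\chi^2\nu}{\varepsilon}-\nu^2.$$

*Proof.* The condition is equivalent to $\bar\chi^2\nu/(g^2+\nu^2)\le\varepsilon$, so it is necessary by Proposition 4.1. Since $\bar\chi^2\ge2\nu$ and $\varepsilon\le1$, it implies $g\ge\nu$. It is therefore sufficient by Theorem 4.1(b). □
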